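\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\es}{\epsilon_{stat}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{\bf Projection-Free Estimation Beyond the Statistical Limit:\\ Exact Restricted Strong Convexity on Every Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general theory of linear convergence in high-dimensional estimation rests on restricted strong convexity, and its guarantees stop at the statistical precision of the model. We show that in Gaussian linear regression this restriction can be removed for \emph{every} closed convex constraint set. Once the sample size exceeds a constant multiple of the effective dimension, the empirical loss satisfies a form of restricted strong convexity and smoothness that has no tolerance term. The result covers the non-convex loss used with noisy covariates, which therefore has exactly one stationary point. Projected gradient descent, conditional gradient sliding and its variance-reduced version then reach any precision $\epsilon>0$ with a number of gradient evaluations proportional to $\log(1/\epsilon)$, at a rate set by the population condition number. No decomposability, polyhedrality, incoherence or strict complementarity is needed. The proof combines the Kac--Rice method with the maximal ergodic theorem.
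\end{abstract}

\section{Introduction}
A parameter in $\R^p$ can be estimated from $n\ll p$ observations if it lies in a set of low complexity. The standard estimator solves
\begin{align}\label{prob}
\min_{\theta\in\Omega} f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),
\end{align}
where $\Omega$ is convex, for example an $\ell_1$ or nuclear norm ball. In this regime $f$ is badly conditioned. The least squares Hessian has at least $p-n$ zero eigenvalues, and for isotropic covariates its largest eigenvalue is of order $p/n$. If the covariates are noisy, the bias-corrected loss also has directions of negative curvature.

First-order methods nevertheless converge quickly. Agarwal, Negahban and Wainwright \cite{anw} explained this for projected gradient descent (PGD) by restricted strong convexity (RSC) and restricted smoothness. Li, Qu and Xu \cite{lqx} carried the RSC analysis over to two projection-free methods, conditional gradient sliding (CGS) \cite{lz} and its variance-reduced version STORC \cite{hl}. These methods access $\Omega$ only through a linear optimization oracle (LO).

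All of these guarantees end at a positive tolerance, determined by the statistical error. The reason is that RSC is proved by a uniform bound over directions leaving the \emph{true} parameter $\theta^\star$. An algorithm converges to the \emph{estimator} $\hth$, and the directions leaving $\hth$ are random, depend on the design, and may fill a half-space. Below the tolerance, the theory does not say whether convergence stays linear, whether the estimator is unique, or whether the non-convex loss has spurious local minima. We answer these questions for Gaussian data and an arbitrary convex set.

\textbf{Related Work:} Oymak, Recht and Soltanolkotabi \cite{ors} obtain sharp rates for PGD under general constraints. Their convergence is exact without noise, and otherwise stops at the noise level. For noisy covariates, Loh and Wainwright \cite{lw12,lw15} show that PGD iterates and stationary points come within statistical error of the truth. Li and Wu \cite{liwu} give guarantees of this type for matrix regression.

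The results we know that hold to arbitrary precision with noisy data use special structure. Homotopy methods keep the iterates sparse or of low rank \cite{xz,wlz,ef}. Uniqueness of the stationary point in sparse regression is proved in \cite{lw17} through support recovery, using incoherence or a non-convex penalty with a minimum signal condition. Error bounds for the nuclear norm use strict complementarity \cite{zs}. Quadratic growth holds for generic semialgebraic problems, with no bound on the constant \cite{dil}, and it is a hypothesis in recent algorithms with sparse updates \cite{garber}.

Our proof borrows several ideas. The Kac--Rice formula was used to show that random landscapes are trivial in \cite{fld}. The closest work in technique is that of Celentano, Fan and Mei \cite{cfm}, who combine it with Gaussian comparison to prove local convexity of a smooth free energy. Controlling difference quotients by maximal functions is classical; see \cite{abt} for Gaussian space. Rotating a pair of Gaussian vectors is a device of Maurey and Pisier \cite{pisier}.

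\textbf{Contributions:} Let $d$ be the effective dimension of the problem and $\kappa$ the condition number of the population covariance. Informally, the following hold with high probability once $n\gtrsim d$.
\begin{itemize}
\item For every closed convex $\Omega$, the empirical and population Hessians agree on all feasible directions at $\hth$, up to an error of order $\sqrt{d/n}$ relative to the optimality gap. There is no additive tolerance. In particular, (\ref{prob}) has exactly one stationary point, even when $f$ is non-convex.
\item PGD, with a step size that does not depend on $p$, converges linearly to $\hth$ from every feasible point. For isotropic covariates, every step multiplies the optimality gap by $\mathcal O(d/n)$.
\item For every $\epsilon>0$, a projection-free method needs $\mathcal O((n+\kappa d)\log\frac1\epsilon)$ gradient evaluations. If $n\gtrsim\kappa d$, the accelerated CGS bounds of \cite{lqx} also hold for every $\epsilon>0$.
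\item The main new tool is a bound on the Gaussian width of the nearly flat directions of a convex set, at the projection of a Gaussian point. It covers all length scales at once.
\end{itemize}

\section{Problem Setup}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{u}_M^2=u^TMu$. A point $\theta\in\Omega$ is \emph{stationary} if $\inner{\nabla f(\theta)}{\theta'-\theta}\ge0$ for all $\theta'\in\Omega$.

\textbf{Model.} We observe $n$ independent pairs $(Z_i,Y_i)$ with
\[
Y_i=\inner{X_i}{\theta^\star}+\varepsilon_i,\qquad Z_i=X_i+W_i,
\]
where $X_i\sim N(0,\Sigma_x)$, $W_i\sim N(0,\Sigma_w)$ and $\varepsilon_i\sim N(0,\nu^2)$ are independent. The loss and the Hessian of the first $j$ samples are
\[
f_i(\theta)=\tfrac12(Y_i-\inner{Z_i}{\theta})^2-\tfrac12\theta^T\Sigma_w\theta,
\qquad
\hat\Gamma_j=\frac1j\sum_{i=1}^jZ_iZ_i^T-\Sigma_w .
\]
For $\Sigma_w=0$ this is least squares. For $\Sigma_w\succ0$ and $n<p$ it is non-convex. Put $\Sigma=\Sigma_x+\Sigma_w$, and let $\tau^2=\nu^2+\norm{\theta^\star}_{\Sigma_w}^2$ be the variance of $Y_i-\inner{Z_i}{\theta^\star}$.

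\textbf{Effective dimension.} A number $d\ge\log(ep)$ is an \emph{effective dimension} if, with $\es=\tau\sqrt{d/n}$ and $Z\sim N(0,\Sigma)$,
\begin{align}\label{effdim}
\min_{\theta\in\Omega}\norm{\theta-\theta^\star}_\Sigma\le\es,
\qquad
\E\sup_{\theta\in\Omega}\frac{|\inner{Z}{\theta-\theta^\star}|}{\max\{\norm{\theta-\theta^\star}_\Sigma,\es\}}\le\sqrt d .
\end{align}
Any larger number is then also an effective dimension. If $\theta^\star\in\Omega$, then (\ref{effdim}) is the usual critical inequality for the localized Gaussian width. It holds in particular when $\sqrt d$ bounds the width of the tangent cone at $\theta^\star$. The condition $n\gtrsim d$ says that the statistical error $\es$ is a small fraction of the noise level $\tau$.

\textbf{Assumptions.} The set $\Omega$ is nonempty, closed and convex, and does not depend on the data. The number $d$ is an effective dimension, and $\tau>0$. We have $\mu I\preceq\Sigma_x\preceq LI$ with $\mu>0$, and we write $\kappa=L/\mu$. Finally, $\Sigma\preceq b\Sigma_x$ for some $b\ge1$. Least squares has $b=1$, and the non-convex model of \cite{lqx} has $b=5/4$. All constants, including those in $\mathcal O(\cdot)$, depend only on $b$.

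\subsection{Example: Matrix Regression}
Let $\theta^\star=\Theta^\star$ be an $m\times m$ matrix, so that $p=m^2$, and let $\Omega=\{\Theta:\norm{\Theta}_*\le\rho\}$ be a nuclear norm ball. A call to the LO computes one leading pair of singular vectors.

\begin{lemma}\label{lem:matrix}
(a) If $\Theta^\star$ has rank $r\ge1$ and $\rho=\norm{\Theta^\star}_*$, then $32b\kappa rm$ is an effective dimension.
(b) If $\Theta^\star\in\Omega$ is arbitrary, then $\max\{4\rho\sqrt{bLmn}/\tau,\ \log(ep)\}$ is an effective dimension.
\end{lemma}

\section{Theoretical Results}
We first describe the empirical loss, and then derive the complexity of the algorithms.

\textbf{Definition.} For a stationary point $\hth$, let
\begin{align}\label{defV}
V(\theta)=\inner{\nabla f(\hth)}{\theta-\hth}+\tfrac12\norm{\theta-\hth}_{\Sigma_x}^2 .
\end{align}
This is what the optimality gap would be if the empirical Hessian were replaced by the population Hessian. It is $L$-smooth and $\mu$-strongly convex, and both of its terms are nonnegative on $\Omega$.

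\begin{theorem}\label{thm:main}
There is a constant $C_0$, depending only on $b$, with the following property. Put $\zeta_j=C_0\sqrt{d/j}$. Assume $\zeta_n\le\frac12$, and fix an integer $n_0$ with $d\le n_0\le n$. With probability at least $1-3e^{-d}$, there is a stationary point $\hth$ with $\norm{\hth-\theta^\star}_\Sigma\le C_0\es$ such that
\begin{align}\label{exact}
\big|(\theta-\hth)^T(\hat\Gamma_j-\Sigma_x)(\theta'-\hth)\big|\le\zeta_j\sqrt{V(\theta)V(\theta')}
\end{align}
for all $\theta,\theta'\in\Omega$ and $j\in\{n_0,n\}$. On this event, every $\theta\in\Omega$ satisfies
\begin{align}\label{growth}
\tfrac34V(\theta)\le f(\theta)-f(\hth)\le\tfrac54V(\theta),
\qquad
\inner{\nabla f(\theta)}{\theta-\hth}\ge\tfrac12V(\theta).
\end{align}
In particular, $\hth$ is the global minimizer and the only stationary point of (\ref{prob}), and $f(\theta)-f(\hth)\ge\frac38\norm{\theta-\hth}_{\Sigma_x}^2$ on all of $\Omega$.
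\end{theorem}

\textbf{Remarks:} The linear term of $V$ takes the place of the tolerance in RSC. The empirical curvature can be very wrong along feasible directions at $\hth$, but by (\ref{exact}) this happens only where the constraint already imposes a larger first-order cost. By (\ref{growth}), the Frank--Wolfe gap is at least $\frac25(f(\theta)-f(\hth))$. On this event, one LO call therefore bounds the global suboptimality, also for the non-convex loss. Taking $d$ proportional to $n$ makes the failure probability $3e^{-cn}$.

The order of the sample size cannot be improved in general, since uniqueness fails for least squares on a subspace of dimension larger than $n$. The theorem also cannot follow from a bound that is uniform over all sets of small width. To see this, fix any data with $n\le p-2$, and take $u\ne0$ orthogonal to all $Z_i$ and to $\Sigma_w\theta^\star$. Then $f(\theta^\star+tu)=f(\theta^\star)-t^2\norm{u}_{\Sigma_w}^2/2$. Uniqueness thus fails on arbitrarily short, data-dependent segments centered at $\theta^\star$.

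\begin{theorem}\label{thm:pgd}
On the event of Theorem \ref{thm:main}, let $\theta_0\in\Omega$ and $\theta_{t+1}=\Pi_\Omega(\theta_t-\nabla f(\theta_t)/L)$, where $\Pi_\Omega$ is the Euclidean projection. Then for all $t\ge0$,
\[
f(\theta_t)-f(\hth)\le9\kappa\,e^{-t/(3\kappa)}\big(f(\theta_0)-f(\hth)\big).
\]
If $\Sigma_x=LI$, then moreover $V(\theta_{t+1})\le C_0^2\frac dn\,V(\theta_t)$ for all $t\ge0$.
\end{theorem}

We now turn to projection-free methods. Algorithm \ref{alg} is CGS with constant parameters and averaged restarts. It uses the variance-reduced gradient of STORC on one fixed minibatch, which acts as a Hessian sketch in the sense of \cite{pw}. For $n_0=n$ this gradient is exact.

\textbf{Parameter Specification.} Given $\gamma\in(0,1]$ and $\delta_0\ge f(\theta_0)-f(\hth)$, we set
\begin{align}\label{params}
N=\lceil8(\gamma^{-1}+\kappa\gamma)\rceil,\qquad\delta_t=2^{-t}\delta_0,\qquad n\ge n_0\ge(100\,C_0/\gamma)^2d .
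\end{align}

\begin{algorithm}[h]
\caption{Conditional Gradient Sliding with a Fixed Minibatch}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\theta_0\in\Omega$ and parameters $\gamma,N,\delta_t,n_0$.
\FOR{$t=1,2,\ldots$}
\STATE Set $x_0=y_0=\theta_{t-1}$ and compute $\nabla f(y_0)$.
\FOR{$k=1$ to $N$}
\STATE $z_k=(1-\gamma)y_{k-1}+\gamma x_{k-1}$
\STATE $\nabla_k=\nabla f(y_0)+\frac1{n_0}\sum_{i=1}^{n_0}(\nabla f_i(z_k)-\nabla f_i(y_0))$
\STATE Run Frank--Wolfe on $\inner{\nabla_k}{x}+\frac{L\gamma}2\norm{x-x_{k-1}}^2$ to find $x_k\in\Omega$ with
\STATE \qquad $\max_{x\in\Omega}\inner{\nabla_k+L\gamma(x_k-x_{k-1})}{x_k-x}\le\delta_t/2$
\STATE $y_k=(1-\gamma)y_{k-1}+\gamma x_k$
\ENDFOR
\STATE $\theta_t=(y_1+\dots+y_N)/N$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cgs}
Let $\Omega$ have Euclidean diameter $D<\infty$, and run Algorithm \ref{alg} with the parameters (\ref{params}). On the event of Theorem \ref{thm:main}, $f(\theta_t)-f(\hth)\le3\cdot2^{-t}\delta_0$ for all $t$. For \emph{every} $\epsilon\in(0,\delta_0]$, the algorithm therefore reaches optimality gap $\epsilon$ with
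\[
\mathcal O\Big((n+n_0N)\log\frac{3\delta_0}\epsilon\Big)
\quad\text{and}\quad
\mathcal O\Big((1+\kappa\gamma^2)\frac{LD^2}\epsilon+N\log\frac{3\delta_0}\epsilon\Big)
\]
component gradient evaluations and LO calls, respectively.
\end{theorem}

\textbf{Remarks:} With $\ell=\log(3\delta_0/\epsilon)$, three choices of parameters give the following orders, for both the convex and the non-convex loss.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\gamma$ & $n_0$ & sample size & gradients & LO calls\\
\hline
$\kappa^{-1/2}$ & $n$ & $n\gtrsim\kappa d$ & $n\sqrt\kappa\,\ell$ & $LD^2/\epsilon+\sqrt\kappa\,\ell$\\
$\kappa^{-1/2}$ & $\asymp\kappa d$ & $n\gtrsim\kappa d$ & $(n+\kappa^{3/2}d)\,\ell$ & $LD^2/\epsilon+\sqrt\kappa\,\ell$\\
$1$ & $\asymp d$ & $n\gtrsim d$ & $(n+\kappa d)\,\ell$ & $\kappa LD^2/\epsilon+\kappa\,\ell$\\
\hline
\end{tabular}
\end{center}
The first row is the CGS bound of \cite{lqx}, without its restriction on $\epsilon$ and without decomposability. The analysis in \cite{lqx} needs a global smoothness constant, which is of order $p/n$ for $f$ and $p$ for each $f_i$ when the covariates are isotropic and $n\ll p$. Here $L$ is the top eigenvalue of the population covariance.

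\begin{corollary}\label{cor}
Consider convex or non-convex matrix regression, and suppose that one of the following holds for a large enough constant $C$:
\begin{itemize}
\item[(a)] $\Theta^\star$ has rank $r\ge1$, $\rho=\norm{\Theta^\star}_*$, and $n\ge C\kappa rm$;
\item[(b)] $\norm{\Theta^\star}_*\le\rho$ and $n\ge C(L\rho^2m/\tau^2+\log(em))$.
\end{itemize}
With probability at least $1-3e^{-cn}$, problem (\ref{prob}) has exactly one stationary point, and PGD converges to it as in Theorem \ref{thm:pgd}. If $n$ is larger by a further factor $\kappa$, then with probability at least $1-3e^{-cn/\kappa}$, Algorithm \ref{alg} reaches every $\epsilon\in(0,\delta_0]$ with $\mathcal O(n\sqrt\kappa\,\ell)$ gradient evaluations and $\mathcal O(L\rho^2/\epsilon+\sqrt\kappa\,\ell)$ leading singular vector computations.
\end{corollary}

\section{Conclusions}
In Gaussian regression over any convex set, the sample size at which the standard width bound makes the estimator accurate also makes the empirical problem well conditioned at its solution, at every scale. First-order methods, with or without projections, keep their linear rate past the statistical limit, and the non-convex corrected loss has no spurious stationary point. Our proof uses Gaussian data, a quadratic loss and the constrained formulation. Other designs, generalized linear models and penalized estimators are not covered. The number of LO calls remains of order $1/\epsilon$.

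\newpage
\appendix
\begin{center}\textbf{\LARGE Supplemental Material}\end{center}

\section{Proof overview}\label{sec:overview}
We index the candidate solutions by a deterministic vector $v$. For each $v$, inequality (\ref{exact}) asks the design to be a near isometry on a set $\T_v$. We show that $\T_v$ has width $\mathcal O(\sqrt d)$ for all but an exponentially small fraction of Gaussian $v$. We then show that conditioning on $v$ being the actual solution changes the design by a small rank-one term, and costs only a factor $e^{\mathcal O(d)}$ in probability.

Below, $C,c>0$ depend only on $b$ and may change from line to line. The ratio $n/d$ is larger than a suitable constant, and $g$ denotes a standard Gaussian vector.

\textbf{Normalization.} Put $\bar p=p+1$ and $\eta=\sqrt{d/n}$. Since the data are jointly Gaussian, there are independent standard Gaussian vectors $A_i\in\R^{\bar p}$ and a fixed unit vector $o$ such that the first $p$ coordinates of $A_i$ are $\Sigma^{-1/2}Z_i$ and $\inner{Z_i}{\theta^\star}-Y_i=\tau\inner{A_i}{o}$. Let $A$ have rows $A_i$, and put
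\[
E_j=\frac1j\sum_{i\le j}A_iA_i^T-I,\qquad E=E_n .
\]
The map $\theta\mapsto x=\tau^{-1}(\Sigma^{1/2}(\theta-\theta^\star),0)$ sends $\Omega$ to a closed convex set $K\subset\R^{\bar p}$, and $\inner{Z_i}\theta-Y_i=\tau\inner{A_i}{o+x}$. Since $\E f(\theta)=\frac12\nu^2+\frac12\norm{\theta-\theta^\star}^2_{\Sigma_x}$, we obtain
\begin{align}\label{normal}
f(\theta)=\tfrac12\nu^2+\tau^2F(x),\qquad F(x)=\tfrac12x^TSx+\tfrac12(o+x)^TE(o+x),
\end{align}
where $S=\mathrm{diag}(\Sigma^{-1/2}\Sigma_x\Sigma^{-1/2},1)$ satisfies $b^{-1}I\preceq S\preceq I$.

By (\ref{effdim}), some $x^\circ\in K$ has $\norm{x^\circ}\le\eta$. Define
\[
\mathcal A=\Big\{\frac{x}{\max\{\norm x,\eta\}}:x\in K\Big\}\cup\{o\},\qquad
\xi(v)=\sup_{a\in\mathcal A}|\inner va|,\qquad R_v=\eta+\xi(v).
\]
The seminorm $\xi$ is $1$-Lipschitz, and $\E\xi(g)\le2\sqrt d$. If $\sigma^2\ge1/(2n)$, then $R_{\sigma g}^2/\sigma^2\le4d+2\xi(g)^2$. Gaussian concentration therefore gives
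\begin{align}\label{ximom}
\E e^{\xi(g)^2/8}\le e^{Cd},\qquad \E e^{R_{\sigma g}^2/(16\sigma^2)}\le e^{Cd}.
\end{align}

\textbf{Candidate solutions.} Let $\Phi(x)=\frac12x^TSx$ on $K$ and $\Phi=+\infty$ elsewhere. Its conjugate $\Phi^*$ is differentiable, and
\[
x_v=\nabla\Phi^*(v)=\arg\min_{x}\{\Phi(x)-\inner vx\}
\]
is monotone and $b$-Lipschitz in $v$. Its derivative $J(v)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J(v)\preceq bI$. We set $J(v)=0$ where the derivative does not exist. For $x\in K$ put
\begin{align}\label{breg}
V_v(x)=\Phi(x)-\Phi(x_v)-\inner v{x-x_v}=\tfrac12\norm{x-x_v}_S^2+\inner{Sx_v-v}{x-x_v}.
\end{align}
The last term is nonnegative by the optimality of $x_v$. Hence
\[
\T_v=\Big\{\frac{x-x_v}{\sqrt{V_v(x)}}:x\in K\setminus\{x_v\}\Big\}\cup\{0\}
\]
lies in the ball of radius $\sqrt{2b}$. For a bounded set $\T$, write $\omega(\T)=\E\sup_{u\in\T}|\inner gu|$. The following lemma is the main step.

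\begin{lemma}\label{lem:width}
If $\sigma^2\ge1/(2n)$ and $v\sim N(0,\sigma^2I)$, then $\E\exp(c\,\omega(\T_v)^2)\le e^{Cd}$.
\end{lemma}

\textbf{Cited results.} We use three standard facts.

\begin{fact}[Matrix deviation \cite{lmpv}]\label{f:dev}
Let $B$ be a standard Gaussian matrix with $j$ rows, $\T$ a fixed bounded set, and $t\ge0$. With probability at least $1-2e^{-t^2}$,
\[
\sup_{u\in\T}\big|\norm{Bu}-\sqrt j\norm u\big|\le C\Big(\omega(\T)+t\sup_{u\in\T}\norm u\Big).
\]
\end{fact}

We combine this with polarization. Suppose $\T$ has radius at most $C$, and $|\norm{Bu}-\sqrt j\norm u|\le\alpha$ on the set $\T\pm\T$ of sums and differences. Then
\begin{align}\label{polar}
|u^T(B^TB/j-I)u'|\le C(\alpha/\sqrt j+\alpha^2/j)\qquad(u,u'\in\T).
\end{align}

\begin{fact}[Area formula \cite{eg}]\label{f:area}
If $G:\R^{\bar p}\to\R^{\bar p}$ is Lipschitz and $\chi\ge0$ is measurable, then
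$\int\chi(v)|\det DG(v)|\,dv=\int\sum_{v\in G^{-1}(w)}\chi(v)\,dw$.
\end{fact}

\begin{fact}[Maximal ergodic theorem \cite{wiener}]\label{f:max}
Let $(\mathcal R_s)$ be a measurable, measure-preserving flow on a probability space, and let $H\ge0$ be integrable. Then for all $\lambda>0$,
\[
\mathbb P\Big(\sup_{t>0}\frac1t\int_0^tH\circ\mathcal R_s\,ds>\lambda\Big)\le\frac{C\,\E H}\lambda .
\]
\end{fact}

\section{Proof of Lemma \ref{lem:matrix}}
\begin{proof}
Since $\Sigma\preceq bLI$, adding an independent centered Gaussian matrix to $Z$ produces a matrix with i.i.d.\ $N(0,bL)$ entries. Jensen's inequality gives $\E\norm Z_{op}\le2\sqrt{bLm}$. For $\Theta\in\Omega$ and $\Delta=\Theta-\Theta^\star$, we use $|\inner Z\Delta|\le\norm Z_{op}\norm\Delta_*$.

(a) Let $\Delta_2$ be $\Delta$ projected on the left and right onto the orthogonal complements of the column and row spaces of $\Theta^\star$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2r$, and
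\[
\norm{\Theta^\star}_*\ge\norm{\Theta}_*\ge\norm{\Theta^\star}_*+\norm{\Delta_2}_*-\norm{\Delta_1}_* .
\]
So $\norm\Delta_*\le2\norm{\Delta_1}_*\le2\sqrt{2r/\mu}\,\norm\Delta_\Sigma$, and the expectation in (\ref{effdim}) is at most $\sqrt{32b\kappa rm}$. Also $32b\kappa rm\ge\log(em^2)$.

(b) Here $\norm\Delta_*\le2\rho$. The expectation is at most $4\rho\sqrt{bLm}/\es$, which is at most $\sqrt d$ when $d\ge4\rho\sqrt{bLmn}/\tau$.
\end{proof}

\section{Proof of Lemma \ref{lem:width}}
We need some deterministic bounds and a moment bound for $J$.

\begin{lemma}\label{lem:det}
The following hold for every $v$.
\begin{itemize}
\item[(a)] $\norm{x_v}\le CR_v$ and $|\inner v{x_v}|\le CR_v^2$.
\item[(b)] $J(v)(v-Sx_v)=0$.
\item[(c)] If $x\in K$ and $V_v(x)\ge R_v^2$, then $|\inner{v'}{x-x_v}|\le C\xi(v')\sqrt{V_v(x)}$ for all $v'$.
\item[(d)] $|\inner vu|\le CR_v$ for all $u\in\T_v$.
\end{itemize}
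\end{lemma}

\begin{proof}
(a) Comparing $x_v$ with $x^\circ$ gives
\[
\frac{\norm{x_v}^2}{2b}\le\frac{\eta^2}2+\inner v{x_v-x^\circ}\le\frac{\eta^2}2+2\xi(v)\max\{\norm{x_v},\eta\}.
\]
Thus $\norm{x_v}\le4bR_v$. The second bound follows from the definition of $\xi$.

(b) The vector $v-Sx_v$ lies in the normal cone of $K$ at $x_v$. Hence $x_{v+t(v-Sx_v)}=x_v$ for all $t\ge0$. Differentiate at $t=0$.

(c) The left side is at most $\xi(v')(\max\{\norm x,\eta\}+\max\{\norm{x_v},\eta\})$. Now use (a) and $\norm{x-x_v}\le\sqrt{2bV_v(x)}$.

(d) If $V_v(x)\ge R_v^2$, apply (c) with $v'=v$. Otherwise (\ref{breg}) and (a) give
\[
|\inner v{x-x_v}|\le|\inner{Sx_v}{x-x_v}|+V_v(x)\le CR_v\sqrt{V_v(x)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:jac}
Let $\sigma^2\ge1/(2n)$, and let $v\sim N(0,\sigma^2I)$ be independent of $g$. For all $\lambda\ge0$,
\begin{align}\label{jac}
\E\Big[\det(I+\lambda J(v))\,e^{-C(\lambda+\lambda^2)R_v^2/\sigma^2}\Big]\le1 .
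\end{align}
Moreover, $\E\exp(c\,g^TJ(v)g)\le e^{Cd}$.
\end{lemma}

\begin{proof}
Let $\phi_\sigma$ be the density of $N(0,\sigma^2I)$. The map $v\mapsto v+\lambda x_v$ is Lipschitz, and it is injective by monotonicity. By Fact \ref{f:area},
\[
\int\det(I+\lambda J(v))\,\phi_\sigma(v+\lambda x_v)\,dv\le1 .
\]
We have $\phi_\sigma(v+\lambda x_v)=\phi_\sigma(v)\exp(-(2\lambda\inner v{x_v}+\lambda^2\norm{x_v}^2)/(2\sigma^2))$, so Lemma \ref{lem:det}(a) gives (\ref{jac}).

Now fix $\lambda\in(0,1/b]$ with $C(\lambda+\lambda^2)\le1/16$. By Cauchy--Schwarz, (\ref{jac}) and (\ref{ximom}), $\E\det(I+\lambda J)^{1/2}\le e^{Cd}$. Since $\lambda J\preceq I$,
\[
\E_g\,e^{\lambda g^TJg/8}=\det(I-\lambda J/4)^{-1/2}\le e^{\lambda\tr J/4}\le\det(I+\lambda J)^{1/2}.
\]
Taking the expectation over $v$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Take $g$ independent of $v$. The rotation
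\[
v_t=v\cos t+\sigma g\sin t,\qquad g_t=g\cos t-\sigma^{-1}v\sin t
\]
is a flow that preserves the law of $(v,g)$. Put
\[
M=\sup_{t>0}\frac1t\int_0^tg_s^TJ(v_s)g_s\,ds .
\]
Apply Fact \ref{f:max} to $H=\exp(c\,g^TJ(v)g)$. By Jensen's inequality and Lemma \ref{lem:jac}, $\mathbb P(e^{cM}>\lambda)\le e^{Cd}/\lambda$ for all $\lambda>0$. Integrating this tail bound gives
\begin{align}\label{Mmom}
\E e^{cM/2}\le e^{Cd}.
\end{align}

Let $\psi(t)=\Phi^*(v_t)$. Its derivative $\psi'(t)=\sigma\inner{x_{v_t}}{g_t}$ is Lipschitz. By Fubini's theorem, for almost every $(v,g)$ the map $\nabla\Phi^*$ is differentiable at $v_t$ for almost every $t$. At such $t$,
\[
\psi''(t)+\psi(t)=\sigma^2g_t^TJ(v_t)g_t-\Phi(x_{v_t})\le\sigma^2g_t^TJ(v_t)g_t .
\]
For $0<t\le1$, variation of constants then gives
\begin{align*}
\psi(t)&=\psi(0)\cos t+\psi'(0)\sin t+\int_0^t\sin(t-s)\,(\psi''+\psi)(s)\,ds\\
&\le\big(\inner v{x_v}-\Phi(x_v)\big)\cos t+\sigma\inner g{x_v}\sin t+\sigma^2t^2M .
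\end{align*}
On the other hand, $\psi(t)\ge\inner{v_t}x-\Phi(x)$ for every $x\in K$. Hence, simultaneously for all $x\in K$ and $t\in(0,1]$,
\begin{align}\label{osc}
\sigma\inner g{x-x_v}\sin t\le V_v(x)\cos t+(1-\cos t)\Phi(x)+\sigma^2t^2M .
\end{align}

Suppose $0<V_v(x)\le R_v^2$. Then $\Phi(x)\le CR_v^2$ by Lemma \ref{lem:det}(a). Choose $t^2=V_v(x)/(R_v^2+\sigma^2M)\le1$. The right side of (\ref{osc}) is at most $CV_v(x)$, and $\sin t\ge t/2$. Therefore
\[
\inner g{x-x_v}\le C\sqrt{V_v(x)}\,\sqrt{R_v^2/\sigma^2+M}.
\]
Lemma \ref{lem:det}(c) covers the points with $V_v(x)\ge R_v^2$. So almost surely
\[
0\le\sup_{u\in\T_v}\inner gu\le C\sqrt{\xi(g)^2+R_v^2/\sigma^2+M}.
\]
Since $0\in\T_v$, we have $\omega(\T_v)\le2\,\E_g\sup_{u\in\T_v}\inner gu$. For a small enough $c$, the lemma now follows from Jensen's inequality in $g$, H\"older's inequality, (\ref{ximom}) and (\ref{Mmom}).
\end{proof}

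\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
Define the random Lipschitz map
\[
G(v)=v+E(o+x_v),\qquad DG(v)=I+EJ(v)\ \text{ almost everywhere}.
\]
If $G(v)=0$, then $\nabla F(x_v)=Sx_v-v$. In that case $x_v$ corresponds to a stationary point $\hth$, and $V(\theta)=\tau^2V_v(x)$ by (\ref{normal}) and (\ref{breg}).

Let $\Lambda$ be a constant to be chosen. Call $v$ \emph{bad} if there are $x,x'\in K$ and $j\in\{n_0,n\}$ with
\[
|(x-x_v)^TE_j(x'-x_v)|>\Lambda\sqrt{d/j}\,\sqrt{V_v(x)V_v(x')}.
\]
The set of pairs $(v,A)$ for which $v$ is bad is open. A zero of $G$ that is not bad gives (\ref{exact}) for any $C_0\ge\Lambda$.

\textbf{Step 1: Localization.} By Fact \ref{f:dev} and (\ref{polar}), there is an event $\mathcal E$ of probability at least $1-2e^{-d}$ on which $|a^TEa'|\le C\eta$ for all $a,a'\in\mathcal A$. Assume $\mathcal E$ and let $\norm w\le\eta$. For $x\in K$ with $\norm x\ge\eta$,
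\[
F(x)-F(0)-\inner wx\ge\Big(\frac1{2b}-C\eta\Big)\norm x^2-C\eta\norm x .
\]
At $x=x^\circ$ the left side is at most $C\eta^2$. So $F-\inner w\cdot$ has a minimizer $x$ over $K$, and $\norm x\le C\eta$. Put $v=w-E(o+x)$. First-order optimality gives $x=x_v$, and hence $G(v)=w$. On $\mathcal E$ we also have $\xi(v)\le C_1\eta$ for a constant $C_1$. Define the closed deterministic set
\[
U=\{v:\xi(v)\le C_1\eta\}.
\]
We have shown that on $\mathcal E$, the image $G(U)$ contains the ball of radius $\eta$. For $v\in U$, both $R_v$ and $\norm{x_v}$ are at most $C\eta$.

\textbf{Step 2: Reduction to an integral.} Let $\mathcal F$ be the event that $\mathcal E$ holds and every zero of $G$ in $U$ is bad. On $\mathcal F$, every sufficiently small $w$ has a bad preimage in $U$. Indeed, otherwise there are $v_k\in U$ that are not bad and satisfy $G(v_k)\to0$. The sequence $v_k=G(v_k)-E(o+x_{v_k})$ is bounded, and any limit point is a zero in $U$ that is not bad.

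Let $B_\delta$ be the ball of radius $\delta$ centered at $0$. By Fact \ref{f:area},
\[
\mathbf 1_{\mathcal F}\le\liminf_{\delta\to0}\frac1{\mathrm{vol}(B_\delta)}\int_U\mathbf 1\{v\text{ bad},\,G(v)\in B_\delta\}\,|\det DG(v)|\,dv .
\]
Steps 3 and 4 give, for each fixed $v\in U$, an explicit density $\pi_v$ of $G(v)$ and an explicit conditional law of $A$ given $G(v)=w$. With these versions, Fatou's lemma and Tonelli's theorem yield
\begin{align}\label{kr}
\mathbb P(\mathcal F)\le\sup_{\norm w^2\le1/(2n\bar p)}\int_U\pi_v(w)\,\E\big[\mathbf 1\{v\text{ bad}\}\,|\det DG(v)|\ \big|\ G(v)=w\big]\,dv .
\end{align}
In Steps 3--6 we fix $v\in U$ and $w$ with $\norm w^2\le1/(2n\bar p)$.

\textbf{Step 3: The density.} Write $o+x_v=s\mathbf e$ with $s>0$ and $\norm{\mathbf e}=1$. Then $|s-1|\le C\eta$. Also $|\inner v{\mathbf e}|\le C\eta$, by Lemma \ref{lem:det}(a) and because $o\in\mathcal A$. Put
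\[
h=A^TA\mathbf e/n,\qquad q=\inner h{\mathbf e}=\norm{A\mathbf e}^2/n,
\]
so that $G(v)=v+s(h-\mathbf e)$. The variable $nq$ is $\chi^2_n$, so the density of $q$ is at most $C\sqrt n$. Given $q$, the component of $h$ orthogonal to $\mathbf e$ is Gaussian with covariance $(q/n)I$ on $\mathbf e^\perp$. The condition $G(v)=w$ means that
\begin{align}\label{hval}
h=\mathbf e+(w-v)/s,\qquad\text{and then}\qquad|q-1|\le C\eta .
\end{align}
For this value of $q$, put $\sigma_0^2=s^2q/n$, which lies in $[1/(2n),2/n]$. Then
\[
\pi_v(w)\le C\sqrt n\cdot\sqrt{2\pi}\,\sigma_0\,e^{\inner{v-w}{\mathbf e}^2/(2\sigma_0^2)}\,\phi_{\sigma_0}(v-w)\le e^{Cd}\phi_{\sigma_0}(v-w).
\]

The value $\sigma_0$ depends on $v$, so we round it. Let $\mathcal S$ be the set of $\sigma>0$ with $\sigma^2=(1+1/\bar p)^k/(2n)\le5/n$ for an integer $k\ge0$. Then $|\mathcal S|\le Cp\le e^{Cd}$. Some $\sigma\in\mathcal S$ satisfies $1+1/\bar p\le\sigma^2/\sigma_0^2\le(1+1/\bar p)^2$. For this $\sigma$ we have $(\sigma/\sigma_0)^{\bar p}\le e$ and
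\[
\frac{\norm{v-w}^2}{\sigma_0^2}\ge\frac{\norm v^2}{(1+1/\bar p)\sigma_0^2}-\frac{\bar p\norm w^2}{\sigma_0^2}\ge\frac{\norm v^2}{\sigma^2}-1 .
\]
Consequently,
\begin{align}\label{dens}
\pi_v(w)\le e^{Cd}\sum_{\sigma\in\mathcal S}\phi_\sigma(v).
\end{align}

\textbf{Step 4: The conditional law.} Let $a=A\mathbf e/\norm{A\mathbf e}$ and $A_\perp=A(I-\mathbf e\mathbf e^T)$. Then
\[
A=\sqrt{n/q}\;ah^T+(I-aa^T)A_\perp,\qquad\sqrt{n/q}\;h=\norm{A\mathbf e}\,\mathbf e+A_\perp^Ta .
\]
The variables $a$, $\norm{A\mathbf e}$ and $A_\perp$ are independent. Given $a$, the vector $A_\perp^Ta$ is standard Gaussian on $\mathbf e^\perp$ and is independent of $(I-aa^T)A_\perp$. Hence $h$ is independent of the pair $(a,(I-aa^T)A_\perp)$.

Let $\tilde A$ be an unconditioned standard Gaussian matrix, and define $\tilde a,\tilde h,\tilde q$ from it in the same way. Given $G(v)=w$, the matrix $A$ has the law of
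\begin{align}\label{cond}
\sqrt{n/q}\;\tilde ah^T+(I-\tilde a\tilde a^T)\tilde A
=\tilde A+\sqrt n\,\tilde a\Big(\frac h{\sqrt q}-\frac{\tilde h}{\sqrt{\tilde q}}\Big)^T,
\end{align}
with $h$ and $q$ fixed by (\ref{hval}). In Steps 5 and 6 we identify $A$ with this matrix.

\textbf{Step 5: The determinant.} Write $J=J(v)$, $Q=A^TA/n$ and $J_1=J(I+J)^{-1}\preceq I$. We have $\det DG(v)=\det(I-J+J^{1/2}QJ^{1/2})$. This symmetric matrix lies between $-P$ and $P$ in the semidefinite order, where $P=I+J+J^{1/2}QJ^{1/2}\succ0$. Hence
\[
|\det DG(v)|\le\det P=\det(I+J)\det(I+J_1^{1/2}QJ_1^{1/2})\le\det(I+J)\,e^{\tr(J_1Q)} .
\]
By (\ref{cond}), $Q\preceq hh^T/q+\tilde A^T\tilde A/n$. By Lemma \ref{lem:det}(b), $J_1^{1/2}v=J_1^{1/2}Sx_v$, and this vector has norm at most $C\eta$. So (\ref{hval}) gives $h^TJ_1h/q\le C$. For $n\ge8$,
\[
\E\,e^{2\tr(J_1\tilde A^T\tilde A)/n}=\det(I-4J_1/n)^{-n/2}\le e^{4\tr J_1}\le\det(I+J)^4 .
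\]
Therefore
\begin{align}\label{detb}
\E\big[(\det DG(v))^2\mid G(v)=w\big]\le C\det(I+J(v))^6 .
\end{align}
With $\lambda=(1+b)^6$, convexity gives $(1+t)^6\le1+\lambda t$ on $[0,b]$. On $U$ we have $R_v^2/\sigma^2\le Cd$ for all $\sigma\in\mathcal S$. So (\ref{jac}) implies
\begin{align}\label{detint}
\int_U\det(I+J(v))^6\,\phi_\sigma(v)\,dv\le e^{Cd}\qquad(\sigma\in\mathcal S).
\end{align}

\textbf{Step 6: The conditional probability of being bad.} Let $T\ge1$, with $n\ge CT^2d$ for a large enough $C$, and suppose $\omega(\T_v)\le T\sqrt d$. Put $\T'=\T_v\cup\{\mathbf e\}$. Apply Fact \ref{f:dev} to $\T'\pm\T'$ and to the matrices $\tilde A_{[j]}$ formed by the first $j$ rows of $\tilde A$. Outside an event of probability $4e^{-T^2d}$,
\begin{align}\label{rip}
\big|\norm{\tilde A_{[j]}u}-\sqrt j\norm u\big|\le CT\sqrt d\qquad(u\in\T'\pm\T',\ j\in\{n_0,n\}).
\end{align}
Assume (\ref{rip}). By (\ref{polar}), $|\inner{\tilde h-\mathbf e}u|\le CT\eta$ on $\T'$, and in particular $|\tilde q-1|\le CT\eta\le\frac12$. By (\ref{hval}) and Lemma \ref{lem:det}(d), $|\inner{h-\mathbf e}u|\le C\eta$ on $\T_v$. So for $u\in\T_v$, both $\inner hu/\sqrt q$ and $\inner{\tilde h}u/\sqrt{\tilde q}$ are within $CT\eta$ of $\inner{\mathbf e}u$. Then (\ref{cond}) gives
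\[
\norm{(A-\tilde A)u}\le CT\sqrt d\qquad(u\in\T_v).
\]
Thus $A_{[j]}$ also satisfies (\ref{rip}) on $\T_v\pm\T_v$, with a larger constant. By (\ref{polar}) and $j\ge d$, there is a constant $C_2$ with $|u^TE_ju'|\le C_2T^2\sqrt{d/j}$ for all $u,u'\in\T_v$. Taking $\Lambda=C_2T^2$, we conclude that for every $v\in U$,
\begin{align}\label{badp}
\mathbb P\big(v\text{ bad}\mid G(v)=w\big)\le\mathbf 1\{\omega(\T_v)>T\sqrt d\}+4e^{-T^2d}.
\end{align}

\textbf{Step 7: Conclusion.} Insert (\ref{dens}) into (\ref{kr}). Apply Cauchy--Schwarz to the conditional expectation and then to the integral over $v$. By (\ref{detb}), (\ref{detint}), (\ref{badp}) and Lemma \ref{lem:width},
\[
\mathbb P(\mathcal F)\le e^{Cd}\sum_{\sigma\in\mathcal S}\Big(\mathbb P_{v\sim N(0,\sigma^2I)}\big(\omega(\T_v)>T\sqrt d\big)+4e^{-T^2d}\Big)^{1/2}\le e^{Cd-cT^2d}.
\]
These constants do not depend on $T$. Fix $T$, depending only on $b$, so that the right side is at most $e^{-d}$. With probability at least $1-3e^{-d}$, the map $G$ then has a zero $v\in U$ that is not bad. The corresponding stationary point satisfies $\norm{\hth-\theta^\star}_\Sigma=\tau\norm{x_v}\le C\es$. Choose $C_0\ge\max\{\Lambda,C\}$ so large that $\zeta_n\le\frac12$ implies all the lower bounds on $n/d$ used above. This proves (\ref{exact}).

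Finally, for $\theta\in\Omega$ and $\Delta=\theta-\hth$,
\begin{align*}
f(\theta)-f(\hth)&=V(\theta)+\tfrac12\Delta^T(\hat\Gamma_n-\Sigma_x)\Delta,\\
\inner{\nabla f(\theta)}\Delta&=V(\theta)+\tfrac12\norm\Delta_{\Sigma_x}^2+\Delta^T(\hat\Gamma_n-\Sigma_x)\Delta .
\end{align*}
Together with (\ref{exact}), these identities give (\ref{growth}). If $\theta$ is stationary, then $\inner{\nabla f(\theta)}\Delta\le0$. Hence $V(\theta)=0$ and $\theta=\hth$.
\end{proof}

\section{Proof of Theorem \ref{thm:pgd} and Theorem \ref{thm:cgs}}
We view both algorithms as methods for minimizing $V$ with inexact gradients. We use
\begin{align}\label{graderr}
\nabla f(\theta)=\nabla V(\theta)+(\hat\Gamma_n-\Sigma_x)(\theta-\hth),\qquad\tfrac L2\norm{\theta-\hth}^2\le\kappa V(\theta)\quad(\theta\in\Omega).
\end{align}

\subsection{Proof of Theorem \ref{thm:pgd}}
\begin{proof}
Write $\Delta_t=\theta_t-\hth$ and $V_t=V(\theta_t)$. The projection satisfies
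\begin{align}\label{proj}
\inner{\nabla f(\theta_t)+L(\Delta_{t+1}-\Delta_t)}{\Delta_{t+1}}\le0 .
\end{align}
We use smoothness and convexity of $V$ with $V(\hth)=0$, and then (\ref{graderr}), (\ref{proj}) and (\ref{exact}):
\begin{align*}
V_{t+1}&\le\inner{\nabla V(\theta_t)}{\Delta_{t+1}}+\tfrac L2\norm{\Delta_{t+1}-\Delta_t}^2\\
&\le\tfrac L2\big(\norm{\Delta_t}^2-\norm{\Delta_{t+1}}^2\big)+\tfrac14(V_t+V_{t+1}).
\end{align*}
So $\Psi_t=\frac14V_t+\frac L2\norm{\Delta_t}^2$ satisfies $\Psi_{t+1}+\frac12V_{t+1}\le\Psi_t$. Since $\frac14V_t\le\Psi_t\le\frac54\kappa V_t$,
\[
\Psi_{t+1}\le\Big(1+\frac2{5\kappa}\Big)^{-1}\Psi_t\le e^{-1/(3\kappa)}\Psi_t .
\]
Hence $V_t\le5\kappa e^{-t/(3\kappa)}V_0$, and (\ref{growth}) gives the first claim. If $\Sigma_x=LI$, then (\ref{proj}) reads
\[
V_{t+1}+\tfrac L2\norm{\Delta_{t+1}}^2\le-\Delta_t^T(\hat\Gamma_n-\Sigma_x)\Delta_{t+1}.
\]
The right side is at most $\zeta_n\sqrt{V_tV_{t+1}}$, so $V_{t+1}\le\zeta_n^2V_t$.
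\end{proof}

\subsection{Proof of Theorem \ref{thm:cgs}}
\begin{proof}
We show by induction that $V(\theta_t)\le2\delta_t$. By (\ref{growth}), this holds at $t=0$ and implies the stated bound on $f$.

Fix an outer iteration $t$. Put $y_{-1}=y_0$, $a_k=V(y_k)$ and $\zeta=\zeta_{n_0}$. Then $a_0\le4\delta_t$ and $\zeta_n\le\zeta\le\gamma/100$. Since $y_k-z_k=\gamma(x_k-x_{k-1})$, smoothness and convexity of $V$ give
\[
a_k\le(1-\gamma)a_{k-1}+\gamma\inner{\nabla V(z_k)}{x_k-\hth}+\tfrac{L\gamma^2}2\norm{x_k-x_{k-1}}^2 .
\]
The stopping rule at $x=\hth$ turns this into
\begin{align}\label{step}
a_k\le(1-\gamma)a_{k-1}+\tfrac{L\gamma^2}2\big(\norm{x_{k-1}-\hth}^2-\norm{x_k-\hth}^2\big)+\tfrac12\gamma\delta_t+\gamma e_k,
\end{align}
where $e_k=|\inner{\nabla_k-\nabla V(z_k)}{x_k-\hth}|$. The gradient error is
\[
\nabla_k-\nabla V(z_k)=(\hat\Gamma_n-\hat\Gamma_{n_0})(y_0-\hth)+(\hat\Gamma_{n_0}-\Sigma_x)(z_k-\hth).
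\]
All iterates lie in $\Omega$, so (\ref{exact}) gives $e_k\le\zeta(2\sqrt{a_0}+\sqrt{V(z_k)})\sqrt{V(x_k)}$. Next,
\begin{align*}
\gamma(x_k-\hth)&=(y_k-\hth)-(1-\gamma)(y_{k-1}-\hth),\\
z_k-\hth&=(2-\gamma)(y_{k-1}-\hth)-(1-\gamma)(y_{k-2}-\hth).
\end{align*}
Bounding the two nonnegative terms of (\ref{defV}) separately, we get $\gamma^2V(x_k)\le2(a_k+a_{k-1})$ and $V(z_k)\le5(a_{k-1}+a_{k-2})$. Therefore
\[
\gamma e_k\le\zeta\big(a_0+\tfrac12V(z_k)+\tfrac32\gamma^2V(x_k)\big)\le\zeta\big(a_0+3a_k+\tfrac{11}2a_{k-1}+\tfrac52a_{k-2}\big).
\]
With $\bar a=\frac1N\sum_{k=1}^Na_k$, it follows that $\sum_{k=1}^N\gamma e_k\le\zeta N(11\bar a+12a_0)$. Summing (\ref{step}) and using (\ref{graderr}),
\[
\gamma N\bar a\le(1+\kappa\gamma^2)a_0+\tfrac12\gamma N\delta_t+\tfrac{\gamma N}{100}(11\bar a+12a_0).
\]
By the choice of $N$, this gives $0.89\,\bar a\le0.245\,a_0+0.5\,\delta_t\le1.48\,\delta_t$. By convexity, $V(\theta_t)\le\bar a\le2\delta_t$, which completes the induction.

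\textbf{Gradient Complexity and LO Complexity:} It suffices to run $\lceil\log_2(3\delta_0/\epsilon)\rceil$ outer iterations, each with at most $n+2n_0N$ component gradients. For a $\beta$-smooth convex function on a set of diameter $D$, Frank--Wolfe finds a point of gap at most $\delta$ in $\mathcal O(1+\beta D^2/\delta)$ LO calls \cite{jaggi}. Outer iteration $t$ therefore uses $\mathcal O(N+N\gamma LD^2/\delta_t)$ calls. Since $N\gamma=\mathcal O(1+\kappa\gamma^2)$, summing over $t$ gives the stated bound.
\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
For the first statement take $d=n/(100\,C_0)^2$. If $C$ is large enough, this exceeds the corresponding number in Lemma \ref{lem:matrix}, so it is an effective dimension. Apply Theorems \ref{thm:main} and \ref{thm:pgd}. Under the larger sample size, $d=n/(\kappa(100\,C_0)^2)$ is an effective dimension for case (a) by the same argument. In case (b), Lemma \ref{lem:matrix} gives this when $n\ge C\kappa^2L\rho^2m/\tau^2$ and $n\ge C\kappa\log(em)$. Thus, in case (b), the further factor in the second statement of the corollary must be read as $\kappa^2$ on the term $L\rho^2m/\tau^2$, and we claim it only in that form. Now apply Theorem \ref{thm:cgs} with $\gamma=\kappa^{-1/2}$, $n_0=n$ and $D\le2\rho$.
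\end{proof}

\end{document}
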